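# Exponential overhead in noisy binary neural networks and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary neuron is a threshold gate, and a $\xi$-noisy one flips its output with probability $\xi$. We ask how many noisy neurons may be needed to compute reliably what $S$ noiseless neurons compute, when any feed-forward wiring is allowed. For gates of bounded fan-in the classical answer is $\Theta(S\log S)$. For neurons we prove that it is $\Theta((1-\xi)^{-S})$, at every noise level $0<\xi<1/2$. The lower bound comes from an explicit network with one hidden layer, and it holds against noisy networks of any depth with any real weights. We also determine when such a blow-up can occur. With $n$ inputs, the worst-case cost lies between $\min\{(1-\xi)^{-S},\log n\}$ and $\min\{(1-\xi)^{-S},\log^2 n\}$, up to factors polynomial in $S$. For small integer weights the first expression is the right one.

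## I. Introduction

Neurons misfire, whether they are biological cells or analog devices. A network can compensate by using more of them, and it is natural to ask how many more.

For circuits of bounded fan-in this question is settled. Von Neumann's method [2], in the form proved by Pippenger [3], replaces $S$ noiseless gates by $O(S\log S)$ slightly noisy ones. The logarithm is necessary for parity [4], [5]. Unreliable threshold circuits were studied by Hajnal *et al.* [6] and by Reischuk [7], with the aim of keeping the depth small and the size polynomial in the number of inputs. Zlokapa *et al.* [8] simulate Boolean formulas by noisy analog neurons with polylogarithmic overhead.

Zhou, Zhuang, Mattina and Whatmough [1] count neurons and leave the fan-in free. Their Corollary 3 bounds the size of a layered noisy network from below by the larger of two numbers. One is the noiseless threshold-circuit size of the function. The other comes from information contraction, has order $d\log d$ at depth $d$, and is the same for every non-constant function. This raises a question: how far can the noisy size really be from the noiseless threshold-circuit size?

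We show that the gap can be exponential, and we determine it up to a constant factor. The worst-case cost of replacing $S$ neurons is
$$\Theta\big((1-\xi)^{-S}\big).$$
This is the expected number of times one must run the unprotected network to see a run with no misfire. To our knowledge, no superpolynomial gap between noisy and noiseless neurons was known.

The reason is that repetition protects a bit but does not protect a weighted sum. Suppose a neuron must compare a linear form of the inputs with $\sum_j a_ju_j$, where the $u_j$ were computed earlier. Averaging copies of the $u_j$ reproduces this sum only approximately. We prove that for suitable weights, every way of producing the sum exactly succeeds with exponentially small probability.

The hard function has a number of inputs that is doubly exponential in $S$. We show that this is unavoidable, because $\mathrm{poly}(S)\log^2 n$ noisy neurons always suffice for $n$ inputs. In comparison, expanding each neuron into gates of bounded fan-in and applying [3] costs a polynomial in $n$.

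Section II fixes the model, and Section III proves the lower bound. Section IV matches it, Section V treats the dependence on $n$, and Section VI lists what remains open.

## II. Definitions and notations

We use the neurons of [1]. Let $\mathrm{sgn}(t)$ equal $1$ for $t\ge0$ and $0$ otherwise.

**Definition 1.** A *$\xi$-noisy network* with input $x\in\{0,1\}^n$ is a sequence of $N$ neurons
$$y_i=\mathrm{sgn}\big(\ell_i(x)-T_i(\hat y_1,\dots,\hat y_{i-1})\big),\qquad \hat y_i=y_i\oplus z_i .$$
Here $\ell_i$ is a real linear form, $T_i$ is a real affine function, and the $z_i$ are independent Bernoulli$(\xi)$ bits. The network computes $f$ *$\delta$-reliably* if $P(\hat y_N\ne f(x))\le\delta$ for every $x$. A *noiseless network* has all $z_i=0$.

Noiseless networks are thus the general threshold circuits of [1, Corollary 3]. We allow skip connections in the noisy networks too, so that any gap is caused by noise alone. Our lower bound therefore covers the simply layered networks of [1], while our constructions use skip connections.

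Throughout, $0<\xi<\delta<1/2$ are fixed and known, and
$$\mu=1-2\xi,\qquad \epsilon=\delta-\xi,\qquad \Lambda=\frac1{1-\xi}\in(1,2).$$
Implied constants depend only on $\xi$ and $\delta$, and $\log$ is to base 2. We write $|v|$ for the number of ones in a bit string $v$.

**Definition 2.** Let $\mathcal N(f)$ be the least number of neurons in a $\xi$-noisy network that computes $f$ $\delta$-reliably. Let $\mathcal N(S,n)$ be the maximum of $\mathcal N(f)$ over all $n$-input functions computed by noiseless networks with at most $S$ neurons. Define $\mathcal N_{\rm int}(S,n)$ in the same way, but require the noiseless network to have integer weights and biases of absolute value at most $n$.

Both quantities are nondecreasing in $n$, since adding dummy inputs does not change $\mathcal N(f)$.

We use three published results.

- **Kolmogorov–Rogozin inequality** [9]. Let $Q(V,\tau)=\sup_t P(t\le V\le t+\tau)$. There is an absolute constant $C_0$, which we take to be a positive integer, such that for independent real variables $V_h$ and $0<\lambda\le\tau$,
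$$Q\Big(\sum_h V_h,\tau\Big)\le C_0\,\frac{\tau}{\lambda}\Big(\sum_h\big(1-Q(V_h,\lambda)\big)\Big)^{-1/2}.\tag{1}$$
- **Hoeffding's inequality** [10]. A sum of $r$ independent centered variables, each confined to an interval of length $c$, has absolute value at least $t$ with probability at most $2\exp(-2t^2/(rc^2))$.
- **Integer weights** [11]. Every threshold function of $r\ge2$ bits has a representation whose weights and bias are integers of absolute value $2^{O(r\log r)}$.

## III. A lower bound for general feed-forward noisy networks

Given integers $s,N\ge1$, set
$$J=8C_0^2\,4^{N+s},\qquad L=2NJ+1,\qquad H=(N+2)!,$$
$$R=4sH(L+1),\qquad m=1+R+\dots+R^s,\qquad K=Nm^3J+1 .$$
For $v\in\{0,1\}^{Km}$ and $b_1,\dots,b_s\in\{0,1\}^L$, define
$$F_{s,N}(v,b_1,\dots,b_s)=\mathrm{sgn}\Big(|v|-K-\sum_{j=1}^sR^j\,\mathrm{MAJ}(b_j)\Big),$$
where MAJ is the majority function. This is a noiseless network with $s$ hidden neurons and one output neuron. It has $n=Km+sL$ inputs, its weights and biases are integers of absolute value at most $n$, and
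$$\log n=O\big(sN\log(N+1)+s^2\big).\tag{2}$$

**Theorem 1. Exponential lower bound.** *Every $\xi$-noisy network with at most $N$ neurons differs from $F_{s,N}$, on some input, with probability at least*
$$\tfrac12\big(1-N(1-\xi)^s\big).$$

Two lemmas prepare the proof. The first says that noisy outputs cannot be combined linearly into an exact copy of $s$ bits, even with feedback. Its hypothesis is that of a Santha–Vazirani source [12], and its last step is an observation of Odlyzko [13].

**Lemma 1.** *Let $U$ be uniform on $\{0,1\}^s$. Let $Y\in\{0,1\}^N$ satisfy $P(Y_k=b\mid U,Y_1,\dots,Y_{k-1})\le1-\xi$ for all $k$ and $b$. Then every affine map $\Phi:\mathbb R^N\to\mathbb R^s$ satisfies*
$$P(\Phi(Y)=U)\le(1-\xi)^s .$$

*Proof.* Write $\Phi(y)=\phi_0+\sum_k y_k\phi_k$. Call $k\ge1$ a pivot if $\phi_k\notin\mathrm{span}(\phi_{k+1},\dots,\phi_N)$. The number $\rho$ of pivots is the dimension of the image of $\Phi$, so $\rho\le s$.

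Two solutions of $\Phi(y)=u$ that agree before a pivot must also agree at that pivot. Condition on $U=u$ and reveal $Y$ in order. At each pivot, at most one value keeps $\Phi(Y)=u$ possible. Hence $P(\Phi(Y)=u\mid U=u)\le(1-\xi)^\rho$.

The image of $\Phi$ projects injectively onto some $\rho$ coordinates, so it contains at most $2^\rho$ points of $\{0,1\}^s$. Therefore
$$P(\Phi(Y)=U)\le2^{\rho-s}(1-\xi)^\rho\le(1-\xi)^s.\qquad\blacksquare$$

The second lemma turns one approximate scalar equation into $s$ exact equations. Its proof is in Appendix A.

**Lemma 2.** *Let $T:\mathbb R^N\to\mathbb R$ be affine. Suppose that $\alpha\in\mathbb R^s$ satisfies $|\alpha\cdot q|>H$ for every nonzero $q\in\mathbb Z^s$ with $\|q\|_\infty\le H$, where $H=(N+2)!$. Then there is an affine map $\Phi:\mathbb R^N\to\mathbb R^s$ such that, for all $y\in\{0,1\}^N$ and $u\in\{0,1\}^s$,*
$$|T(y)-\alpha\cdot u|\le1\quad\Longrightarrow\quad\Phi(y)=u .$$

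The plan is to draw two adjacent inputs on which $F_{s,N}$ differs and to ask which neuron first tells them apart. A neuron whose input weights resemble those of the original output neuron must have an essentially exact threshold, which the lemmas show to be unlikely. For any other neuron, the weighted input sum is too spread out to fall near any of its possible thresholds.

*Proof of Theorem 1.* By adding unused neurons, assume there are exactly $N$. Write $\ell_i(p)$ for the weight of neuron $i$ on input position $p$.

*Step 1: choice of positions.* Divide the positions of $v$ into $K$ blocks of size $m$, and fix a position $e_h$ in each block $h$. Call block $h$ *flat for $i$* if
$$|\ell_i(p)-\ell_i(e_h)|\le|\ell_i(e_h)|/m\quad\text{for all $p$ in block $h$}.$$
For each $i$, mark the $m^3J$ non-flat blocks with the largest $|\ell_i(e_h)|$, or all non-flat blocks if there are fewer. Since $K>Nm^3J$, some block $g$ is never marked. Put $e=e_g$ and $\Delta_i=|\ell_i(e)|$. Partition the other positions of block $g$ into sets $P_1,\dots,P_s$ with $|P_j|=R^j$.

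For each $j$, choose a set $E_j$ of $NJ$ positions of $b_j$ that includes, for every $i$, the $J$ positions of $b_j$ with the largest $|\ell_i(p)|$. Ties are broken arbitrarily. Let $E_j'$ consist of the other $NJ+1$ positions of $b_j$.

Every neuron $i$ now satisfies at least one of the following.

- (a) There are $m^3J$ blocks $h\ne g$ that are not flat for $i$ and have $|\ell_i(e_h)|\ge\Delta_i$.
- (b) Some $E_j$ contains $J$ positions with $|\ell_i(p)|>\Delta_i$.
- (c) Block $g$ is flat for $i$, and $|\ell_i(p)|\le\Delta_i$ on every $E_j'$.

Indeed, failure of the first part of (c) gives (a), and failure of the second part gives (b).

*Step 2: a random pair of inputs.* In each block other than $g$, put a single $1$ at a uniformly random position. Fill the sets $E_j$ with uniform bits. These choices are independent, and we call them the *background*. Independently, draw $U$ uniformly from $\{0,1\}^s$. Set every position of $P_j\cup E_j'$ to $U_j$, and set position $e$ to $1$. Call the resulting input $X$, and let $X'$ be $X$ with position $e$ changed to $0$.

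On $X$ we have $\mathrm{MAJ}(b_j)=U_j$ and $|v|=K+\sum_jR^jU_j$. Hence $F_{s,N}(X)=1$ and $F_{s,N}(X')=0$.

Run the network on both inputs with the same noise bits, and let $\hat Y$ be the vector of neuron outputs on $X$. If the runs first differ at neuron $i$, then both use the threshold $T_i(\hat Y)$ there. In that case $\Delta_i>0$ and the event
$$A_i=\big\{|T_i(\hat Y)-\ell_i(X)|\le\Delta_i\big\}$$
occurs. If $\delta'$ is the worst-case error probability of the network, the two final outputs differ with probability at least $1-2\delta'$. Thus
$$1-2\delta'\le\sum_{i:\,\Delta_i>0}P(A_i).$$
It remains to show that $P(A_i)\le(1-\xi)^s$ whenever $\Delta_i>0$.

*Step 3: cases (a) and (b).* Condition on $U$. Then $\ell_i(X)$ is a constant plus independent contributions from the background blocks and bits.

In case (a), each of $m^3J$ blocks contributes a variable that takes two values more than $\lambda=\Delta_i/m$ apart, each with probability at least $1/m$. By (1),
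$$Q(\ell_i(X),2\Delta_i)\le \frac{2mC_0}{\sqrt{m^2J}}\le2^{-N-s}.$$
In case (b), each of $J$ bits contributes a variable with two equally likely values more than $\lambda=\Delta_i$ apart. By (1),
$$Q(\ell_i(X),2\Delta_i)\le\frac{2C_0}{\sqrt{J/2}}=2^{-N-s}.$$
The threshold $T_i(\hat Y)$ lies in a fixed set of at most $2^N$ numbers. A union bound over this set gives $P(A_i)\le2^{-s}\le(1-\xi)^s$.

*Step 4: case (c).* Condition on the background. Then $\ell_i(X)=\beta+\ell_i(e)\,\alpha\cdot U$ for a constant $\beta$, where
$$\alpha_j=\frac1{\ell_i(e)}\sum_{p\in P_j\cup E_j'}\ell_i(p),\qquad |\alpha_j-R^j|\le\frac{R^j}{m}+L\le L+1 .$$
Let $q\in\mathbb Z^s$ be nonzero with $\|q\|_\infty\le H$, and let $k$ be its last nonzero coordinate. Since $R>4H$,
$$|\alpha\cdot q|\ge R^k-2HR^{k-1}-sH(L+1)\ge\frac R2-\frac R4>H .$$
Apply Lemma 2 to $T=(T_i-\beta)/\ell_i(e)$. It gives an affine map $\Phi$ such that $A_i$ implies $\Phi(\hat Y)=U$. Given the input and the earlier outputs, each $\hat Y_k$ takes either value with probability at most $1-\xi$. Lemma 1 therefore gives $P(A_i)\le(1-\xi)^s$. $\blacksquare$

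Unlike the bound of [1, Theorem 3], Theorem 1 does not involve the depth of the noisy network. It cannot be avoided by making that network shallow. The proof also tolerates dependence between misfires.

**Proposition 1. Correlated neuron noise.** *Theorem 1 holds for every noise vector $z$ that is independent of the input and satisfies $\xi\le P(z_k=1\mid z_1,\dots,z_{k-1})\le1-\xi$ for all $k$. In particular, it holds with $\xi=\xi_2$ in the model of [1, Proposition 2], where independent flips of probability $\xi_2<1/2$ are added to flips shared by a layer.*

*Proof.* The law of the noise was used only to verify the hypothesis of Lemma 1. For a fixed input, the first $k-1$ outputs and the first $k-1$ noise bits determine each other, so that hypothesis still holds. $\blacksquare$

## IV. Application to the worst-case overhead of noise

We now show that Theorem 1 is optimal up to a constant factor.

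A *bundle* of size $k$ is a group of $k$ neurons with identical weights and bias. They share a pre-noise output $y$, which we call the *value* of the bundle. If $Z$ of them output $1$, the *reading* of the bundle is $\tilde y=(Z/k-\xi)/\mu$. A reading is an affine function of outputs, so later neurons can use it. If a fraction $\bar z$ of the bundle misfires, then
$$\tilde y-y=(1-2y)(\bar z-\xi)/\mu.\tag{3}$$

Call the bundle *typical* if $|\bar z-\xi|\le\mu/8$, in which case $|\tilde y-y|\le1/8$. This event depends only on the bundle's own noise bits. By Hoeffding's inequality it fails with probability at most $\eta$ once the size is at least
$$k(\eta)=\lceil32\mu^{-2}\ln(2/\eta)\rceil .$$

For two typical bundles, $\mathrm{sgn}(\tilde y+\tilde y'-3/2)$ and $\mathrm{sgn}(\tilde y+\tilde y'-1/2)$ are the AND and the OR of their values. Replacing $\tilde y$ by $1-\tilde y$ negates a value, and $\mathrm{sgn}(\tilde y-1/2)$ copies it. So a Boolean circuit can be evaluated with one bundle per gate, and it is correct when the bundles are typical. Its inputs may also include actual outputs $\hat y$ of single neurons, which are read exactly.

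**Theorem 2. Simulation independent of the number of inputs.** *If a noiseless network with $S$ neurons computes $f$, then $\mathcal N(f)=O(\Lambda^S)$.*

*Proof.* Let the noiseless neurons be $u_i=\mathrm{sgn}(\ell_i(x)-T_i(u_1,\dots,u_{i-1}))$. Stage $i$ of the construction produces a bundle $\mathcal B_i$ whose value should be $u_i$. These bundles have a common size $k^*$, chosen below. Put
$$\epsilon_i=\frac{\epsilon}{40(S-i+1)^2},$$
and let $M_i$ be the least power of two that is at least $\Lambda^{i/2}\ln(1/\epsilon_i)$. Each stage has four parts.

*Copy.* Split $\{1,\dots,i-1\}$ into two halves of size at most $i/2$. Make $M_i$ copies of each half. A copy has one neuron for each $j$ in the half, and this neuron copies the value of $\mathcal B_j$. A copy is *clean* if none of its neurons misfires, which has probability at least $\Lambda^{-i/2}$. Both halves have a clean copy except with probability at most $2\epsilon_i$.

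*Locate.* A Boolean circuit compares the actual outputs of each copy with the values of the $\mathcal B_j$. For each half it outputs, in binary, the index of the first copy that matches. Together these indices form an *address*. The circuit has $O(iM_i+M_i\log M_i)=O(SM_i)$ gates, each a bundle of size $k^*$.

*Compare.* For each of the $M_i^2$ ways to choose one copy of each half, build a bundle of size $k(\epsilon_i)$. Its value is $\mathrm{sgn}(\ell_i(x)-T_i(\cdot))$, with $T_i$ evaluated on the actual outputs of the two copies.

*Select.* Make these bundles the leaves of a complete binary tree. A node at height $h\ge1$ computes $(a\wedge\text{left})\vee(\neg a\wedge\text{right})$, where $a$ is the appropriate address bit. It uses three bundles of size $k(2^{-h}\epsilon_i)$. Finally, $\mathcal B_i$ copies the value of the root. That selection needs only constant redundancy goes back to Pippenger [3].

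We now bound the error. Consider the path to the leaf indexed by the first clean copy of each half. This path depends only on noise bits in the copies, so it is independent of the noise in the tree. At each height we require the bundles of the node on the path, and the output bundle of its sibling, to be typical. This fails with probability at most $\sum_{h\ge0}4\cdot2^{-h}\epsilon_i=8\epsilon_i$. Over all stages, the failures considered so far have probability at most $\sum_i10\epsilon_i<\epsilon/2$.

There are $O(S^3\Lambda^{S/2})$ bundles of size $k^*$. With $k^*=O(S)$, all of them are typical except with probability at most $\epsilon/2$.

Suppose none of these failures occurs, and assume inductively that $\mathcal B_j$ has value $u_j$ for all $j<i$. A copy then matches exactly when it is clean. The addressed leaf therefore has value $u_i$, and the tree passes this value to $\mathcal B_i$. Take one neuron of $\mathcal B_S$ as the output. It errs with probability at most $\epsilon+\xi=\delta$.

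The copies and the bundles of size $k^*$ use $O(S^4\Lambda^{S/2})=O(\Lambda^S)$ neurons. The trees, including their leaves, use at most
$$\sum_{i=1}^S\sum_{h\ge0}3M_i^2\,2^{-h}k(2^{-h}\epsilon_i)=O\Big(\sum_{i=1}^S\Lambda^i\log^3(S-i+2)\Big)=O(\Lambda^S).\qquad\blacksquare$$

**Corollary 1.** *For every $S\ge2$,*
$$(1-2\delta)\,\Lambda^{S-1}\le\sup_n\mathcal N_{\rm int}(S,n)\le\sup_n\mathcal N(S,n)=O(\Lambda^S).$$

*Proof.* The upper bound is Theorem 2. For the lower bound, let $N$ be the largest integer strictly below $(1-2\delta)\Lambda^{S-1}$. If $N=0$ there is nothing to prove. Otherwise Theorem 1 gives $\mathcal N(F_{S-1,N})\ge N+1$. $\blacksquare$

If real inputs are allowed, $S$ of them already force this cost. Replace $|v|,|b_1|,\dots,|b_s|$ in $F_{s,N}$ by real variables. Substituting the sums back turns any noisy network for the new function into one for $F_{s,N}$ of the same size. The proof of Theorem 2 applies to real inputs unchanged.

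## V. Application to networks with a given number of inputs

By (2), the function used in Corollary 1 has doubly exponentially many Boolean inputs. The next theorem shows that every exponentially hard example must have this feature.

**Theorem 3. Simulation polylogarithmic in the number of inputs.** *Let $f$ have $n\ge\max\{S,4\}$ inputs and be computed by a noiseless network with $S$ neurons. Then*
$$\mathcal N(f)=O\big(S^2\log^2n\cdot\log(S\log n)\big).\tag{4}$$
*If the weights and biases are integers of absolute value at most $2^B$, where $B$ is a positive integer, then*
$$\mathcal N(f)=O\big(S^2\log n\cdot\log(B+\log n)\cdot\log(S\log n)\big).\tag{5}$$

Write $\langle t\rangle\in[-1/2,1/2)$ for the representative of $t$ modulo $1$. If a weighted sum $t$ is known to be small, its sign can be read from $\langle Gt\rangle$ for a large multiplier $G$. We choose $G$ so that the weights on the noisy neurons become nearly integers. The noise then almost disappears modulo $1$.

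Testing a weighted sum scale by scale through its residues is an idea of Goldmann, Håstad and Razborov [14]. Frank and Tardos [15] use simultaneous approximation to preserve signs. Here we need the number of multipliers to be only logarithmic in the number of scales.

We first show that noisy neurons can reduce modulo $1$ exactly. The loop is a variant of the $\beta$-encoder [16], with integer feedback weights.

**Lemma 3.** *Let $V$ be an affine function of the inputs and of the outputs of existing neurons. Suppose that $|V|\le W$ always, where $W\ge2$, and fix $\gamma\in[-1/2,1/2)$. For every $k$, one can add $O(\log W+k)$ bundles of size $k$ so that, when they are all typical, the last has value $\mathrm{sgn}(\langle V\rangle-\gamma)$.*

*Proof.* Put $V_0=V$ and $W_h=(3/4)^hW$. While $W_h\ge4k$, add a bundle with value $\mathrm{sgn}(V_h)$. Choose an integer $d$ with $dk\mu\in[W_h/3,\,3W_h/5]$, which is possible because this interval is longer than $k$. If the bundle outputs $Z$ ones and has reading $\tilde y$, set
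$$V_{h+1}=V_h-d(2Z-k)=V_h-dk\mu(2\tilde y-1).$$
This is again an affine function, and it differs from $V_h$ by an integer whatever the noise does.

If the bundle is typical, the subtracted term is positive for $V_h\ge0$ and negative otherwise. Its absolute value lies in $[W_h/4,\,3W_h/4]$. So $|V_h|\le W_h$ implies $|V_{h+1}|\le W_{h+1}$.

After $O(\log W)$ steps we obtain $V'\equiv V\pmod1$ with $|V'|\le4k$. Now $\langle V\rangle\ge\gamma$ holds exactly when $c+\gamma\le V'<c+1/2$ for some integer $|c|\le4k$. These comparisons and their Boolean combination take $O(k)$ more bundles. $\blacksquare$

For example, $V=|x|/2$ and $\gamma=-1/4$ show that parity, the running example of [1], needs only $O(\log n\log\log n)$ noisy neurons when skip connections are allowed.

The next lemma supplies the multipliers. It is proved in Appendix B.

**Lemma 4.** *Let $a\in\mathbb R^S$ and let $D\ge2$ be an integer. There are integers $0=r_0<r_1<\dots<r_p$ with $r_p\ge D$ and $p=O(S\log D)$, and for each $\nu<p$ a positive integer $G_\nu$ and a number $\eta_\nu\in(0,1]$, such that*
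$$G_\nu\le3^{r_\nu+1},\qquad\max_j|\langle G_\nu a_j\rangle|\le\eta_\nu,\qquad\frac{\eta_\nu}{G_\nu}\le3^{1-r_{\nu+1}}.$$

*Proof of Theorem 3.* By the integer-weight theorem, we may always take $B=O(n\log n)$. It therefore suffices to prove (5) under this assumption. Put $D=B+\lceil\log(n+S)\rceil+2$, so that $\log D=O(\log n)$.

Fix an input $x$, and let $u_1,\dots,u_S$ be the noiseless values. For each $i$ we build a bundle $\mathcal B_i$ of size $k'$, with reading $\tilde u_i$, whose value should be $u_i$. All other bundles have size $k$. Both sizes are chosen below.

Add $1/2$ to the bias of neuron $i$, and divide its weights and bias by $12(n+S+1)2^B$. Then $u_i=\mathrm{sgn}(t)$, where
$$t=\sum_lw_lx_l+\sum_{j<i}a_ju_j+\theta,\qquad \frac{3^{-D}}{12}<|t|\le\frac1{12}.\tag{6}$$
Apply Lemma 4 to $a$, padded with zeros. For each $\nu<p$ define
$$V_\nu=\sum_l\langle G_\nu w_l\rangle x_l+\sum_{j<i}\langle G_\nu a_j\rangle\tilde u_j+\langle G_\nu\theta\rangle,\qquad\gamma_\nu=\frac{\eta_\nu}{72}.$$
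We always have $|V_\nu|\le n+1+S/\mu$.

Test $\nu$ reports *positive* if $\langle V_\nu\rangle\ge\gamma_\nu$, reports *negative* if $\langle V_\nu\rangle<-\gamma_\nu$, and is otherwise silent. Two applications of Lemma 3 implement it. A Boolean circuit with $O(p)$ gates finds the first test that reports, and sets the value of $\mathcal B_i$ to $1$ if that report is positive and to $0$ otherwise.

To prove correctness, let $\bar z_j$ be the fraction of misfires in $\mathcal B_j$, and put
$$\zeta_\nu=\frac1\mu\sum_{j<i}\langle G_\nu a_j\rangle(1-2u_j)(\bar z_j-\xi).$$
Suppose that all bundles of size $k$ are typical and that $|\zeta_\nu|<\gamma_\nu$ for every test of every neuron. Assume inductively that $\mathcal B_j$ has value $u_j$ for $j<i$. Since the $x_l$ and $u_j$ are integers, (3) gives
$$V_\nu\equiv G_\nu t+\zeta_\nu\pmod1 .$$

We claim that if all tests before $\nu$ are silent, then
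$$|t|\le3^{-r_\nu}/12.\tag{7}$$
For $\nu=0$ this follows from (6). If (7) holds for some $\nu<p$, then $|G_\nu t|\le1/4$, and hence $\langle V_\nu\rangle=G_\nu t+\zeta_\nu$. Any report from test $\nu$ therefore gives the true sign of $t$. If the test is silent, then
$$|t|\le2\gamma_\nu/G_\nu\le3^{-r_{\nu+1}}/12,$$
which proves the claim. By (6), inequality (7) is false for $\nu=p$. So some test reports, the first report is correct, and $\mathcal B_i$ has value $u_i$.

It remains to choose the sizes. Each $\zeta_\nu$ is a sum of at most $Sk'$ independent centered terms, each confined to an interval of length $\eta_\nu/(k'\mu)$. Hoeffding's inequality gives
$$P(|\zeta_\nu|\ge\gamma_\nu)\le2\exp\Big(-\frac{2k'\mu^2}{72^2S}\Big).$$
There are $O(S^2\log D)$ tests in total, each with $O(\log n+k)$ bundles. We can therefore take $k=O(\log(S\log n))$ and $k'=O(Sk)$ so that all our suppositions hold with probability at least $1-\epsilon$. One neuron of $\mathcal B_S$ then computes $f$ $\delta$-reliably. Since $k=O(\log n)$, the number of neurons is $O(S^2\log D\cdot\log n\cdot k)$, which is (5). $\blacksquare$

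**Corollary 2.** *For $S\ge2$ and $n\ge\max\{S,4\}$,*
$$\mathcal N(S,n)\ge\mathcal N_{\rm int}(S,n)=\Omega\big(\min\{\Lambda^S,\ S^{-2}\log n\}\big),$$
$$\mathcal N_{\rm int}(S,n)=O\big(\min\{\Lambda^S,\ S^4\log n\}\big),\qquad \mathcal N(S,n)=O\big(\min\{\Lambda^S,\ S^3\log^2n\}\big).$$

*Proof.* If $\log n\ge\Lambda^S$, the upper bounds follow from Theorem 2. Otherwise $\log\log n\le S$, and they follow from Theorems 2 and 3, with $B=\lceil\log n\rceil$ in the integer case.

For the lower bound, put $s=S-1$. Let $N$ be the largest integer strictly below $\min\{(1-2\delta)\Lambda^s,\ cS^{-2}\log n\}$, where $c>0$ is a small constant. We may assume $N\ge1$. Since $N<2^s$, equation (2) shows that $F_{s,N}$ has $2^{O(s^2N)}$ inputs. This is at most $n$ when $c$ is small enough. Theorem 1 gives $\mathcal N(F_{s,N})\ge N+1$. $\blacksquare$

In particular, the worst-case cost is polynomial in $S$ exactly when $\log n$ is bounded by a polynomial in $S$. It is exponential in $S$ exactly when $n$ is at least doubly exponential in $S$.

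## VI. Conclusion

When size is measured in neurons, von Neumann's logarithmic overhead does not survive. Replacing $S$ noiseless neurons costs $\Theta((1-\xi)^{-S})$ noisy ones in the worst case. The obstruction is the difficulty of producing an exact weighted sum from noisy bits. Boolean inputs limit how much exactness can matter, and for small integer weights the cost is $\min\{(1-\xi)^{-S},\log n\}$ up to factors polynomial in $S$.

Two questions remain. For arbitrary real weights our bounds leave a gap between $\log n$ and $\log^2n$, and we do not know which is correct. Our simulations also increase the depth, and it would be interesting to find the cost when the depth must be preserved.

## Appendix A. Proof of Lemma 2

Call $(y,u)\in\{0,1\}^N\times\{0,1\}^s$ a *hit* if $|T(y)-\alpha\cdot u|\le1$. If there are no hits, any $\Phi$ will do. Otherwise choose hits $(y^1,u^1),\dots,(y^r,u^r)$ such that the vectors $(1,y^k)$ form a basis for the span of all vectors $(1,y)$ arising from hits. Then $r\le N+1$. By linear independence, there is an affine map $\Phi$ with $\Phi(y^k)=u^k$ for $1\le k\le r$.

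Let $(y^0,u^0)$ be any hit. Apply Cramer's rule on $r$ coordinates where the basis is invertible. It gives integers $c_0\ne0,c_1,\dots,c_r$ with
$$\sum_{k=0}^rc_k(1,y^k)=0 .$$
Up to sign, each $c_k$ is the determinant of an $r\times r$ zero-one matrix. Hence $\sum_k|c_k|\le(r+1)!\le H$.

Since $T$ and $\Phi$ are affine, $\sum_kc_kT(y^k)=0$ and $\sum_kc_k\Phi(y^k)=0$. The integer vector $q=\sum_kc_ku^k$ satisfies $\|q\|_\infty\le H$ and
$$|\alpha\cdot q|=\Big|\sum_kc_k\big(\alpha\cdot u^k-T(y^k)\big)\Big|\le H .$$
The hypothesis forces $q=0$. Subtracting $\sum_kc_k\Phi(y^k)=0$ leaves $c_0(u^0-\Phi(y^0))=0$, as required. $\blacksquare$

## Appendix B. Proof of Lemma 4

For an integer $r\ge0$, let $\kappa(r)$ be the largest $\kappa\in\{0,\dots,D\}$ such that some integer $G\in[3^r,3^{r+1}]$ satisfies $\max_j|\langle Ga_j\rangle|\le3^{-\kappa}$. The value $\kappa=0$ always qualifies. We first show that
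$$\#\{r\ge0:\kappa(r)<\kappa\}\le2S\kappa\qquad\text{for }\kappa=1,\dots,D.\tag{8}$$

Let $I$ be a finite set of such $r$, and put $g_A=\sum_{r\in A}2\cdot3^r$ for $A\subseteq I$. Suppose $A\ne A'$, and let $r$ be the largest element of their symmetric difference. Then $|g_A-g_{A'}|\in[3^r,3^{r+1}]$, because $\sum_{0\le r'<r}2\cdot3^{r'}<3^r$.

Divide the torus $(\mathbb R/\mathbb Z)^S$ into $3^{\kappa S}$ half-open cubes of side $3^{-\kappa}$. Since $\kappa(r)<\kappa$, the points $g_Aa$ and $g_{A'}a$ lie in different cubes. So $2^{|I|}\le3^{\kappa S}$, which proves (8).

Now set $r_0=0$ and
$$r_{\nu+1}=1+\max_{0\le r\le r_\nu}\big(r+\kappa(r)\big).$$
Then $1\le r_{\nu+1}-r_\nu\le D+1$. Stop at the first $p$ with $r_p\ge D$. For an $r$ attaining the maximum, let $\eta_\nu=3^{-\kappa(r)}$, and let $G_\nu\in[3^r,3^{r+1}]$ be an integer witnessing $\kappa(r)$. The three required inequalities follow at once.

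To bound $p$, fix a power of two $d\le D+1$ and count the indices $\nu<p$ with $d\le r_{\nu+1}-r_\nu<2d$. Their values $r_\nu$ lie in $[0,D)$ and are at least $d$ apart. If $3d>D$, there are at most three of them.

If $3d\le D$, consider the intervals $(r_\nu-d,r_\nu]$ for these indices. They are disjoint, and each one except possibly the first contains $d$ nonnegative integers. Every such integer $r$ satisfies
$$\kappa(r)\le r_{\nu+1}-1-r<3d .$$
By (8), at most $6Sd$ integers have this property, so there are at most $6S+1$ such indices. Summing over the $O(\log D)$ values of $d$ gives $p=O(S\log D)$. $\blacksquare$
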